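\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\SC}{\mathrm{SCgt}}

\title{\LARGE \bf Distance and Area Control of Planar Formations under\\ Arbitrary Switching of the Follower Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distance and signed-area gradient controller for $N$ planar single integrators whose directed sensing graph varies with time. The leader and the first follower keep their roles and start at distinct points; the other agents may change neighbors arbitrarily fast. If every triangle satisfies one explicit inequality between its shape and its weights, suitable gains give exponential convergence to the desired formation under every switching among Henneberg graphs. Gains bounded above and away from zero suffice when the graphs share a hierarchy. Otherwise, it suffices that the gains decrease geometrically, and fast enough, along the current hierarchy. For the controller of Liu, de Queiroz, Zhang and Khaledyan, the inequality can be met for exactly the triangle shapes that they allow on a fixed graph. One extra weight makes it attainable for every shape. Intermittent sensing and, under a gain dominance condition, directed cycles are also covered. The inequality cannot be relaxed for any triangle that may be used together with its mirror images, and a changing hierarchy can require gains whose ratio is exponential in $N$.
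\end{abstract}

\section{Introduction}

A team of mobile agents is often asked to assemble into a given shape using only what each member can sense. Distance-based controllers \cite{krick} suit this task because every agent can evaluate its input in its own coordinate frame. Their weakness is that a minimal set of distances is also satisfied by flipped and reflected copies of the shape, so convergence to the right copy is only local \cite{rigid}.

Anderson et al.\ \cite{anderson} addressed this for three and four agents by adding signed areas to the potential function, and Sugie et al.\ \cite{sugie18} treated hierarchies of equilateral triangles. Liu, de Queiroz, Zhang and Khaledyan \cite{liu} (see also \cite{liuJ}) considered any number of agents on a directed Henneberg graph, in which each ordinary follower $k$ senses two earlier agents $i$ and $j$. Their Theorem 1 asserts convergence when the leader and the first follower start apart, the desired distances obey
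\begin{equation}
|d_{ki}^{2}-d_{kj}^{2}|<2\sqrt{2}\,d_{ji}^{2}, \label{shape}
\end{equation}
and the ratio $\gamma$ of the area gain to the distance gain exceeds a threshold, which is found numerically unless $d_{ki}=d_{kj}$. Cao et al.\ \cite{cao} obtained almost-global convergence for arbitrary triangles at the particular value $\gamma=2$. Sugie et al.\ \cite{sugie20} determined the exact range of $\gamma$ for isosceles triangles and showed that (\ref{shape}) is the threshold as $\gamma\to\infty$. Shape restrictions have also been removed by changing the controller, through switched feedback \cite{liuS}, orthogonal error variables \cite{liuO}, or bipolar coordinates \cite{bipolar}.

These results concern one fixed graph, whereas occlusions and limited range force agents to change the neighbors that they observe. Switching graphs have been handled for other controllers, such as linear laws with gain matrices designed for the possible topologies \cite{fathian17,fathian21} and barycentric laws that use communication \cite{han}. We know of no such result for the distance and area controller, and the cascade proofs do not provide one. An agent's potential changes with its neighbors. Moreover, if two agents exchange places in the hierarchy, each influences the other and there is no cascade.

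This paper extends \cite[Theorem 1]{liu} to time-varying directed graphs with a fixed leader and first follower. We attach an explicit index $\rho$ to each triangle. If $\rho<1$ for all triangles, and the gains satisfy a dominance condition along the cycles of the union of the graphs, then the formation is acquired from every initial condition with the first two agents apart if and only if each follower's gain has infinite integral (Theorem \ref{main}). With suitably graded gains, this gives exponential convergence under arbitrary switching among Henneberg graphs, with no dwell time and no common hierarchy (Corollary \ref{henneberg}). For the controller of \cite{liu}, $\rho<1$ amounts to (\ref{shape}) and a closed-form bound on $\gamma$. With one more weight in the potential, it can be met for every desired formation. We then show that each triangle with $\rho\geq1$ can prevent convergence when paired with a mirror image (Theorem \ref{sharp}), and that some changes of hierarchy require exponentially different gains (Theorem \ref{spread}).

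The proof measures each agent's distance to its final position, a quantity that does not depend on the graph. Common Lyapunov functions, the scaling of triangular systems, and destabilization by fast switching are classical \cite{liberzon}, as is the summation of dissipation inequalities in small-gain theory \cite{diw}. The main new ingredient is a global dissipation inequality for the cubic distance and area vector field, together with its exact range of validity.

\section{Background Material}

\subsection{Directed Graphs}

Graphs have vertices $1,\dots,N$, and an edge $(k,i)$ means that agent $k$ measures its position relative to agent $i$. By a \emph{component} we mean a strongly connected component. The components can be listed so that every edge leaving a component ends in an earlier one.

A \emph{Henneberg graph} is built from the edge $(2,1)$ by inserting the vertices $3,\dots,N$ in some order, each with edges to two vertices already present. We regard this order as part of the graph and call the position $m\in\{3,\dots,N\}$ of a vertex in it the \emph{rank} of that vertex. The graphs of \cite{liu} are those in which vertex $k$ has rank $k$. Agent 1 is the leader, agent 2 the first follower, and the rest are ordinary followers.

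\subsection{Signed Area}

For $p_i,p_j,p_k\in\mathbb{R}^2$, put
\begin{equation}
x=p_k-\tfrac12(p_i+p_j),\qquad b=p_j-p_i, \label{xb}
\end{equation}
and let $b^{\perp}$ be $b$ turned counterclockwise through a right angle. The signed area of the three points is $S_{ijk}=\frac12x^{\tr}b^{\perp}$. Following \cite{liu}, configurations with the same distances and signed areas are called \emph{strongly congruent}. The set $\SC(p^*)$ of configurations strongly congruent to $p^*$ consists of its images under rotations and translations.

\subsection{Stability Results}

Given a length $\ell>0$, let
\begin{equation*}
\varphi(y)=\ell^2y+y^2,\qquad y\geq0.
\end{equation*}
Note that $\varphi(cy)\leq c\varphi(y)$ for $0\le c\leq1$. The next lemma takes the place of the usual cascade theorem.

\begin{lemma}\label{compare}\rm
Let $C$ be a set of $n$ indices and $K\geq1$. On $[0,t_1)$, let $y_k\geq0$ be locally absolutely continuous and $c_k\geq0$ bounded and measurable for $k\in C$, and let $w\geq0$ be bounded and continuous. Suppose that for every nonempty $X\subseteq C$, almost everywhere,
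\begin{equation}
\sum_{k\in X}\dot y_k\leq-\sum_{k\in X}c_k\left[\varphi(y_k)-4K\varphi(w_X)\right], \label{subset}
\end{equation}
where $w_X$ is the largest of $w$ and the $y_j$ with $j\in C\setminus X$. Then:

(a) $y_k(t)\leq(8nK)^n\max\{\max_jy_j(0),\,\sup w\}$ for all $k$ and $t$.

(b) If $t_1=\infty$, $w(t)\to0$, and $\int_0^\infty c_k\,dt=\infty$ for all $k$, then $y_k(t)\to0$ for all $k$.
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{appA}.
\end{proof}

\section{Problem Statement}

We consider $N\geq3$ agents with
\begin{equation*}
\dot p_k=u_k,\qquad p_k,u_k\in\mathbb{R}^2.
\end{equation*}
The desired formation $p^*$ consists of $N$ distinct points, with distances $d_{ji}=\|p_j^*-p_i^*\|$ and signed areas $S^*_{ijk}$. The distance and area errors are
\begin{equation*}
z_{ji}=\|p_j-p_i\|^2-d_{ji}^2,\qquad \tilde S_{ijk}=S_{ijk}-S^*_{ijk}.
\end{equation*}

A \emph{triangle} is a triple $\tau=(i,j,k)$ of distinct agents with $k\geq3$. We call $k$ its \emph{apex} and $i,j$ its \emph{base vertices}. The desired positions may be collinear, and the base vertices need not sense each other. Let $\T$ be the set of triangles that may be used, and $\T_k$ the set of those with apex $k$.

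Each $\tau\in\T$ has a measurable gain $\alpha_\tau:[0,\infty)\to[0,\bar\alpha]$ and is \emph{active} when $\alpha_\tau(t)>0$. The sensing graph at time $t$ consists of $(2,1)$ and the edges $(k,i),(k,j)$ of the active triangles. The \emph{union graph} is formed in the same way from all of $\T$. An agent may have one, several, or no active triangles at a given time. Solutions are understood in the sense of Carath\'eodory.

For an ordinary follower $k$, define its total gain and its \emph{load} by
\begin{equation*}
a_k(t)=\sum_{\tau\in\T_k}\alpha_\tau(t),\qquad
l_k(t)=\sum_{\tau\in\mathcal{B}_k}\alpha_\tau(t).
\end{equation*}
Here $\mathcal{B}_k$ is the set of triangles that have $k$ as a base vertex and whose apex lies in the same component of the union graph as $k$. All loads vanish if the union graph is acyclic.

The goal is
\begin{equation}
\operatorname{dist}\left(p(t),\SC(p^*)\right)\to0\quad\text{as }t\to\infty. \label{goal}
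\end{equation}
When $p_1(0)\neq p_2(0)$, there is exactly one $\bar p\in\SC(p^*)$ such that $\bar p_1=p_1(0)$ and $\bar p_2-\bar p_1$ is a positive multiple of $p_2(0)-p_1(0)$. We write
\begin{equation*}
e_k=p_k-\bar p_k,\qquad y_k=\|e_k\|^2,\qquad e=[e_1,\dots,e_N].
\end{equation*}
These errors serve the analysis only and are not available to the agents.

\section{Control Law Formulation}

Give each triangle $\tau=(i,j,k)$ constant weights $\eps_\tau,\gamma_\tau>0$ and the potential
\begin{equation*}
W_\tau=\tfrac12\eps_\tau\sigma^2+\tfrac12\zeta^2+\gamma_\tau\tilde S_{ijk}^2,
\end{equation*}
where $\sigma=(z_{ki}+z_{kj})/2$ and $\zeta=(z_{ki}-z_{kj})/2$. In the notation (\ref{xb}), $\sigma$ and $\zeta$ differ by constants from $\|x\|^2+\|b\|^2/4$ and $x^\tr b$, respectively. Hence the gradient of $W_\tau$ with respect to $p_k$ is
\begin{equation}
f_\tau=2\eps_\tau\sigma x+\zeta b+\gamma_\tau\tilde S_{ijk}b^\perp. \label{f}
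\end{equation}
With a constant $\alpha_2>0$, the control law is
\begin{subequations}\label{law}
\begin{align}
u_1&=0,\\
u_2&=-\alpha_2z_{21}(p_2-p_1),\\
u_k&=-\sum_{\tau\in\T_k}\alpha_\tau(t)f_\tau,\qquad k\geq3.
\end{align}
\end{subequations}
Each agent needs only the relative positions of its current neighbors, in any right-handed frame. For $\eps_\tau=1$ we have $W_\tau=\frac14(z_{ki}^2+z_{kj}^2)+\gamma_\tau\tilde S_{ijk}^2$. With one triangle per follower and constant gains, (\ref{law}) is then the controller of \cite{liu}, and $\gamma_\tau$ is the ratio denoted there by $\beta_k/\alpha_k$.

Let $q$ and $\bar b$ be the values of $x$ and $b$ at $\bar p$. If $e_i=e_j=0$ and $e_k=\xi$, then $W_\tau$ and $f_\tau$ reduce to
\begin{align}
W^0_\tau(\xi)&=\tfrac12\eps_\tau(\|\xi\|^2+2q^\tr\xi)^2+\tfrac12\xi^\tr Q\xi,\notag\\
g_\tau(\xi)&=2\eps_\tau(\|\xi\|^2+2q^\tr\xi)(\xi+q)+Q\xi, \label{g}
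\end{align}
where $Q=\bar b\bar b^\tr+\frac12\gamma_\tau\bar b^\perp(\bar b^\perp)^\tr$ has eigenvalues $d_{ji}^2$ and $\gamma_\tau d_{ji}^2/2$. Completing a square gives
\begin{equation}
\begin{split}
\xi^\tr g_\tau(\xi)={}&2\eps_\tau\left(\|\xi\|^2+\tfrac32q^\tr\xi\right)^2\\
&+\xi^\tr Q\xi-\tfrac12\eps_\tau(q^\tr\xi)^2.
\end{split}\label{square}
\end{equation}
The sign of the last line is governed by the index $\rho_\tau=\frac12\eps_\tau q^\tr Q^{-1}q$. Since $q^\tr\bar b=(d_{ki}^2-d_{kj}^2)/2$ and $q^\tr\bar b^\perp=2S^*_{ijk}$,
\begin{equation}
\rho_\tau=\eps_\tau\,\frac{(d_{ki}^2-d_{kj}^2)^2+32(S^*_{ijk})^2/\gamma_\tau}{8d_{ji}^4}. \label{rho}
\end{equation}

\textbf{Condition 1} $\rho_\tau<1$ for every $\tau\in\T$.

From now on, $\ell$ is the longest desired side of a triangle in $\T$.

\begin{lemma}\label{dissip}\rm
Under Condition 1, there are $\mu>0$ and $K\geq1$ such that, for all $\tau=(i,j,k)\in\T$ and all positions,
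\begin{equation}
2e_k^\tr f_\tau\geq\mu\left[\varphi(y_k)-K\varphi(y_i)-K\varphi(y_j)\right]. \label{key}
\end{equation}
One valid choice is $K=(4L/\mu)^4$, with
\begin{align*}
\mu&=\min_\tau\,(1-\rho_\tau)\left[\frac{9}{\eps_\tau}+\frac{\ell^2}{d_{ji}^2\min\{1,\gamma_\tau/2\}}\right]^{-1},\\
L&=3\max_\tau\,(12\eps_\tau+14+7\gamma_\tau).
\end{align*}
\end{lemma}

\begin{proof}
The proof is in Appendix \ref{appB}.
\end{proof}

Fix any $\mu>0$ and $K\geq1$ for which (\ref{key}) holds.

\textbf{Condition 2} $a_k(t)\geq2Kl_k(t)$ for all $k\geq3$ and almost all $t$.

Condition 2 is void when the union graph is acyclic. We can now give the main theorem.

\begin{theorem}\label{main}\rm
Under Conditions 1 and 2, the control (\ref{law}) has the following properties.

(i) Every solution with $p_1(0)\neq p_2(0)$ exists for all $t\geq0$ and satisfies $\|e(t)\|\leq M_0\|e(0)\|$, where $M_0$ depends neither on $p(0)$ nor on the gain signals.

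(ii) The goal (\ref{goal}) is attained from every initial condition with $p_1(0)\neq p_2(0)$ if and only if
\begin{equation}
\int_0^\infty a_k(t)\,dt=\infty\quad\text{for all }k\geq3. \label{infinite}
\end{equation}
In that case $p(t)\to\bar p$.

(iii) Suppose that for some $T,a_0>0$,
\begin{equation}
\int_t^{t+T}a_k(s)\,ds\geq a_0\quad\text{for all }t\geq0,\ k\geq3. \label{pe}
\end{equation}
Then $\|e(t)\|\leq M_1\|e(0)\|\exp(-\lambda t)$ whenever $p_1(0)\neq p_2(0)$. The rate $\lambda>0$ is independent of $p(0)$, and $M_1$ is bounded on compact sets of such initial conditions. Both depend on the gain signals only through $T$, $a_0$ and $\bar\alpha$.
\end{theorem}

\begin{proof}
\textit{Step 1 (the first two agents):} We have $e_1=0$. Agent 2 moves along a ray from $p_1$, and $r=\|p_2-p_1\|$ satisfies
\begin{equation*}
\frac{d}{dt}\left(r^{-2}-d_{21}^{-2}\right)=-2\alpha_2d_{21}^2\left(r^{-2}-d_{21}^{-2}\right).
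\end{equation*}
Thus $\|e_2\|=|r-d_{21}|$ is nonincreasing, and
\begin{equation*}
\|e_2(t)\|\leq\max\Bigl\{1,\frac{d_{21}^2}{r(0)^2}\Bigr\}\|e_2(0)\|\exp(-2\alpha_2d_{21}^2t).
\end{equation*}
A member of $\SC(p^*)$ is a continuous function of its first two points. Therefore (\ref{goal}) is equivalent to $e(t)\to0$.

\textit{Step 2 (one component):} The sets $\{1\}$ and $\{2\}$ are components of the union graph. Let $C$ be any other component. Let $w$ be the largest $y_j$ over the agents $j\notin C$ that can be reached from $C$, with $w=0$ if there are none. By Lemma \ref{dissip},
\begin{equation}
\dot y_k\leq-\mu a_k\varphi(y_k)+\mu K\sum_{\tau\in\T_k}\alpha_\tau\left[\varphi(y_i)+\varphi(y_j)\right], \label{single}
\end{equation}
where $i,j$ are the base vertices of $\tau$.

Sum (\ref{single}) over $k\in X$, where $X\subseteq C$. Among the positive terms, a base vertex $j\in X$ contributes at most $\mu Kl_j\varphi(y_j)\leq\frac12\mu a_j\varphi(y_j)$, by Condition 2. The base vertices outside $X$ contribute at most $2\mu K\varphi(w_X)\sum_{k\in X}a_k$. Hence (\ref{subset}) holds with $c_k=\mu a_k/2$.

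\textit{Step 3 (boundedness and convergence):} Apply Lemma \ref{compare}(a) to the components in order, on the maximal interval of existence. This gives
\begin{equation*}
\max_ky_k(t)\leq(8NK)^N\max_ky_k(0).
\end{equation*}
The solution is therefore defined for all $t\geq0$, and (i) follows. If (\ref{infinite}) holds, the same induction with Step 1 and Lemma \ref{compare}(b) gives $e(t)\to0$.

\textit{Step 4 (exponential rate):} For a component $C$ as in Step 2, put
\begin{gather*}
U=\sum_{k\in C}y_k,\qquad Z=\mu\sum_{k\in C}a_k\varphi(y_k),\\
v=2\mu K\varphi(w)\sum_{k\in C}a_k.
\end{gather*}
By Step 2, the positive terms of (\ref{single}), summed over $C$, are at most $Z/2+v$. Thus
\begin{equation}
\dot U\leq-Z/2+v,\qquad \dot y_k\leq Z/2+v\quad(k\in C). \label{UZ}
\end{equation}
Let $\bar Z$ and $\bar v$ be the integrals of $Z$ and $v$ over $[t,t+T]$. Since $Z\geq\mu\ell^2a_ky_k$, (\ref{pe}) shows that the minimum of $y_k$ on this interval is at most $\bar Z/(\mu\ell^2a_0)$. Integrate the second inequality in (\ref{UZ}) from the time of this minimum to $t+T$, and sum over $C$. With $c=N(1+2/(\mu\ell^2a_0))$, we get
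\begin{equation*}
U(t+T)\leq c\,(\bar Z/2+\bar v).
\end{equation*}
The first inequality in (\ref{UZ}) gives $\bar Z/2\leq U(t)-U(t+T)+\bar v$, so
\begin{equation}
U(t+T)\leq\frac{c}{1+c}\,U(t)+2\bar v. \label{contract}
\end{equation}
It also gives $U\leq U(t)+\bar v$ throughout $[t,t+T]$.

Suppose that $w(t)\leq M'\|e(0)\|^2\exp(-\lambda't)$. The gains are bounded and $\varphi(w)\leq(\ell^2+\sup w)w$, so $\bar v$ obeys a bound of the same form with the same rate. Iterating (\ref{contract}) gives such a bound for $U$, with any rate below $\min\{\lambda',T^{-1}\ln(1+1/c)\}$. Induction over the components, starting from Step 1, proves (iii).

\textit{Step 5 (necessity of (\ref{infinite})):} Suppose that $a_k$ is integrable, and let $C$ be the component of $k$. The $f_\tau$ are polynomials that vanish at $e=0$. Hence there is $L_0$ such that $\|f_\tau\|\leq L_0s$ whenever $s\leq1$ and the three errors of $\tau$ have norm at most $s$. Choose $t_0$ with $L_0\int_{t_0}^\infty a_k\,dt\leq1/2$.

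At time $t_0$, displace agent $k$ by a small distance $s>0$ from $p_k^*$ and put all other agents at their desired positions. By continuous dependence near the constant solution $p^*$, this solution extends back to time $0$. Agents 1 and 2, and all agents outside $C$ that can be reached from $C$, remain at rest. Thus $w=0$, and (\ref{UZ}) gives $U(t)\leq s^2$ for $t\geq t_0$. Agent $k$ then travels at most $s/2$ after $t_0$, so $e_k$ does not tend to zero.
\end{proof}

\begin{corollary}\label{henneberg}\rm
Let the sensing graph be any measurable function of time with values in a family of Henneberg graphs whose triangles satisfy Condition 1. Let $p_1(0)\neq p_2(0)$. Then $p(t)\to\bar p$ exponentially, with constants independent of the switching, in both of the following cases.

(a) The graphs share an insertion order, and the gains of the active triangles stay in a fixed interval $[\underline\alpha,\bar\alpha]$ with $\underline\alpha>0$.

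(b) The insertion orders are arbitrary, and the agent that currently has rank $m$ uses the gain $\bar\alpha\kappa^{3-m}$, where $\kappa\geq2K+1$.
\end{corollary}

\begin{proof}
In case (a) the union graph is acyclic. In case (b), every agent that currently senses $k$ has a higher rank than $k$, so $l_k<a_k\sum_{m\geq1}\kappa^{-m}\leq a_k/(2K)$. In both cases Condition 2 and (\ref{pe}) hold.
\end{proof}

\begin{rmk}
For the controller of \cite{liu}, that is, for $\eps_\tau=1$, the inequality $\rho_\tau<1$ is equivalent to (\ref{shape}) together with
\begin{equation*}
\gamma_\tau>\frac{32(S^*_{ijk})^2}{8d_{ji}^4-(d_{ki}^2-d_{kj}^2)^2}.
\end{equation*}
When $d_{ki}=d_{kj}$, the right side is $(d_{kj}^2-d_{ji}^2/4)/d_{ji}^2$, the fixed-graph bound of \cite{liu,sugie20}. For any shape and any $\gamma_\tau$, (\ref{rho}) gives $\rho_\tau<1$ once $\eps_\tau$ is small. Corollary \ref{henneberg}(b) can therefore be applied to every desired formation and to the family of all Henneberg graphs. Lowering $\eps_\tau$ favors two orthogonal projections of the error, an idea taken from \cite{liuO}. We keep $\eps_\tau>0$ because it supplies the quartic dissipation in (\ref{key}).
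\end{rmk}

An agent that never changes its neighbors and lies on no cycle needs less than Condition 1.

\begin{corollary}\label{fixed}\rm
Suppose that $\tau$ is the only triangle of its apex, and that this apex lies on no cycle of the union graph. For any such triangles, $\rho_\tau<1$ may be replaced in Theorem \ref{main} by the requirement that $g_\tau$ vanish only at $\xi=0$. The constant $K$ is then determined by the remaining triangles.
\end{corollary}

\begin{proof}
The proof is in Appendix \ref{appC}.
\end{proof}

The gain thresholds in the proof of \cite[Theorem 1]{liu} are chosen to ensure this requirement. That theorem is thus the case of one graph and constant gains in Corollary \ref{fixed}, which also supplies an exponential rate.

\begin{rmk}
The load inequality in the proof of Corollary \ref{henneberg}(b) is strict. Any other triangles of $\T$ may therefore be active at the same time with small enough gains, so the instantaneous graph may contain cycles and bidirectional edges. Condition 2 does exclude a cycle of agents that each have just one active triangle, since the gains would have to increase all the way around it.
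\end{rmk}

\section{Sharpness of the Conditions}

Two graphs or triangles \emph{alternate with step $T$} if they are used in turn on intervals of length $T$. We first show that Condition 1 is the weakest condition that can be imposed triangle by triangle, if mirror images are treated alike.

\begin{theorem}\label{sharp}\rm
Fix the desired shape and the weights of a triangle $\tau$. In each case below, there is a desired formation of at most seven agents, with acyclic union graph, for which the stated failure occurs. In it, the last agent uses $\tau$ and a mirror image of $\tau$ with the same weights. Every other ordinary follower uses one triangle with index less than 1, and all active gains equal 1.

(a) If $\rho_\tau\geq1$, then (\ref{goal}) fails for some initial condition with $p_1(0)\neq p_2(0)$ when both triangles are always active.

(b) If $\rho_\tau>1$, it fails for some such initial condition with exactly one of the two active at each time, the choice being constant or periodic.

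(c) Let $\eps_\tau=1$, $|d_{ki}^2-d_{kj}^2|>2\sqrt2\,d_{ji}^2$ and $|S^*_{ijk}|\geq\sqrt3\,d_{ji}^2/4$. Then, whatever $\gamma_\tau>0$ is, (\ref{goal}) fails on a nonempty open set of initial conditions when the two triangles alternate with any sufficiently small step.
\end{theorem}

\begin{proof}
Drop the subscript $\tau$ and put the desired position of the apex at the origin. Let $R$ be a reflection in a line through the origin, to be chosen in each case. Place agents at the two base points and at their images under $R$, using one agent for points that coincide. Let these agents follow agents 1 and 2. If $p_1^*=-p_2^*$ is far enough from the origin, their triangles satisfy (\ref{shape}) and so have index less than 1 for suitable weights.

Start all agents but the last at their desired positions, where they remain. By (\ref{g}), the error $\xi$ of the last agent obeys $\dot\xi=-g(\xi)$ under $\tau$ and $\dot\xi=-Rg(R\xi)$ under its mirror image.

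Suppose that $\rho\geq1$, so that $q\neq0$. Set $h=Q^{-1}q$ and $\xi_0=-\frac32(q^\tr h)h/\|h\|^2\neq0$. The first term on the right of (\ref{square}) vanishes at $\xi_0$, and
\begin{equation}
\xi_0^\tr g(\xi_0)=(1-\rho)\,\xi_0^\tr Q\xi_0\leq0. \label{bad}
\end{equation}

\textbf{(Case a)} Since $\xi^\tr g(\xi)>0$ for large $\xi$, some $\xi_1=c\xi_0$ with $c\geq1$ satisfies $\xi_1^\tr g(\xi_1)=0$. Let $R$ fix $\xi_1$. Then $Rg(R\xi_1)=-g(\xi_1)$, so $\xi_1$ is an incorrect equilibrium.

\textbf{(Case b)} If $g$ vanishes at a nonzero point, use $\tau$ at all times. Otherwise, every solution of $\dot\xi=-g(\xi)$ tends to zero, because $g$ is the gradient of the radially unbounded function $W^0$. The inequality in (\ref{bad}) is now strict, so the norm of the solution starting at $\xi_0$ initially increases. Hence $\|\xi(T)\|=\|\xi_0\|$ for some $T>0$. Choose $R$ to exchange $\xi_0$ and $\xi(T)$. The mirror system has the solution $R\xi(t)$, which leads from $\xi(T)$ back to $\xi_0$ in time $T$. Alternation with step $T$ thus produces a nonzero periodic solution.

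\textbf{(Case c)} Write $d=d_{ji}$. Take the first axis parallel to the base, directed so that $q=[q_1,q_2]$ has $q_1>0$, and let $R=\operatorname{diag}(1,-1)$. The hypotheses read $q_1^2>2d^2$ and $4q_2^2\geq3d^2$. The first component of $g([s,0])$ is
\begin{equation*}
s\left[2(s+q_1)(s+2q_1)+d^2\right].
\end{equation*}
This cubic has three simple roots, and the smallest satisfies $\bar s<-3q_1/2$. The field $F(\xi)=g(\xi)+Rg(R\xi)$ vanishes at $[\bar s,0]$, where its Jacobian is $2\operatorname{diag}(\partial_1g_1,\partial_2g_2)$. Here $\partial_1g_1>0$, being the slope of the cubic at its smallest root. Also, since $\bar s/(\bar s+q_1)<3$,
\begin{align*}
\partial_2g_2&=4q_2^2+2\bar s(\bar s+2q_1)+\gamma d^2/2\\
&=4q_2^2-\frac{d^2\bar s}{\bar s+q_1}+\frac{\gamma d^2}{2}>0.
\end{align*}

Let $\Psi_T$ be the map over one period of the alternation. The function $(\Psi_T(\xi)-\xi)/T$ extends smoothly to $T=0$ with value $-F(\xi)$. By the implicit function theorem, $\Psi_T$ has a fixed point near $[\bar s,0]$ for small $T>0$. Its Jacobian there is $I-T\,F'([\bar s,0])+O(T^2)$, whose eigenvalues lie inside the unit circle.

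Now let the other agents move as well, and express all errors in a frame attached to $\bar p$, so that $e_2$ is a scalar. The period map of the errors has a block triangular Jacobian at the fixed point. The additional diagonal blocks are stable, because they come from the linearizations $-2\alpha_2d_{21}^2$ and $-(Q+4\eps qq^\tr)$ of the other agents. The fixed point is therefore attracting. The errors depend continuously on $p(0)$, so an open set of initial conditions is attracted to it.
\end{proof}

\begin{rmk}
Case (c) covers the triangle with $d_{ji}=1$, $d_{ki}=\sqrt5$ and $d_{kj}=\sqrt2$. It includes $\gamma_\tau=2$, so the almost-global convergence of \cite{cao} does not survive switching.
\end{rmk}

Corollary \ref{henneberg}(b) uses gains whose ratio is $\kappa^{N-3}$. Exponential growth cannot be avoided in general, even with two graphs and nearly equilateral triangles.

\begin{theorem}\label{spread}\rm
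Let all triangles have $\eps_\tau=1$ and $\gamma_\tau=\gamma>3/4$, and put $\Lambda=(6+2\gamma)/(6+\gamma)\in(1,2)$. Let $n$ be a positive integer and $1\leq B<\Lambda^n-1$. There are a desired formation of $N=6n+3$ agents and two Henneberg graphs satisfying Condition 1 with the following property. For any constant gains in $[1,B]$ assigned to the ordinary followers in each graph, $e=0$ is unstable when the graphs alternate with a sufficiently small step.
\end{theorem}

\begin{proof}
\textit{Step 1 (the graphs):} Divide the agents into layers $0,\dots,2n$ of three agents each. Layer 0 is $\{1,2,3\}$, and agent 3 follows agents 1 and 2. For now, let the desired positions in every layer be the corners of one equilateral triangle of unit side; they will be separated in Step 4. We say that a layer \emph{follows} another if each of its agents uses as base the agents of that layer at the other two corners. All these triangles have index $3/(4\gamma)<1$.

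In graph I, layer $m$ follows layer $m-1$ for all $m\geq1$. Graph II is the same, except that layer $n+1$ follows layer 0 and layer 1 follows layer $2n$. Both are Henneberg graphs. We start layer 0 at its desired position, where it remains.

\textit{Step 2 (one layer):} For a single triangle, let $H$ be the $6\times6$ Hessian, at the desired position, of
\begin{equation}
\tfrac14(z_{21}^2+z_{31}^2+z_{32}^2)+\gamma\tilde S_{123}^2. \label{sym}
\end{equation}
Let $D$ consist of its three diagonal $2\times2$ blocks, and put $M=I-D^{-1}H$. The gradient of (\ref{sym}) with respect to any corner is the field (\ref{f}) of that corner. So if a layer with error $\eta\in\mathbb{R}^6$ follows one with error $\eta'$, its linearized dynamics is
\begin{equation*}
\dot\eta=-AD(\eta-M\eta').
\end{equation*}
The gain matrix $A$ is scalar on each $2\times2$ block and hence commutes with $D$.

Each block of $D$ has the form $Q+4qq^\tr$, with eigenvalue 1 in the tangential direction and $3+\gamma/2$ in the radial direction. Thus $D$ is positive definite, and $M$ is self-adjoint for the inner product defined by $D$. The three infinitesimal rigid motions are eigenvectors of $M$ with eigenvalue 1.

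The dilation about the centroid is a unit vector, and by symmetry an eigenvector of $H$. Under scaling by $1+s$, (\ref{sym}) equals $(\frac34+\frac{3\gamma}{16})(2s+s^2)^2$, so the eigenvalue is $6+3\gamma/2$. The dilation is therefore an eigenvector of $M$ with eigenvalue
\begin{equation*}
1-\frac{6+3\gamma/2}{3+\gamma/2}=-\Lambda.
\end{equation*}

The threefold rotational symmetry commutes with $M$ and $D$, and its fixed vectors are spanned by the rotation and the dilation. It thus has no real eigenvector in the plane that is $D$-orthogonal to the four eigenvectors above, so $M$ is scalar on that plane. Since $M$ has trace zero, the scalar is $(\Lambda-3)/2\in(-1,0)$. Hence the symmetric matrix $\hat M=D^{1/2}MD^{-1/2}$ has one singular value $\Lambda$, and the others are at most 1.

\textit{Step 3 (the sum of the two systems):} Let $\mathcal{J}$ be the sum of the Jacobians of the two graphs, restricted to layers $1,\dots,2n$. Then $\mathcal{J}=-P(I-\mathcal{M})$, where $P$ is block diagonal with positive definite blocks $(A_m^{\rm I}+A_m^{\rm II})D$. The matrix $\mathcal{M}$ is block cyclic. Its $(n+1,n)$ block is $\Theta_1M$, its $(1,2n)$ block is $\Theta_2M$, and its other $(m,m-1)$ blocks are $M$, where
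\begin{align*}
\Theta_1&=A_{n+1}^{\rm I}(A_{n+1}^{\rm I}+A_{n+1}^{\rm II})^{-1},\\
\Theta_2&=A_{1}^{\rm II}(A_{1}^{\rm I}+A_{1}^{\rm II})^{-1}.
\end{align*}
These diagonal matrices commute with $D$, and their diagonal entries lie between $1/(1+B)$ and $B/(1+B)$. Block elimination gives
\begin{align*}
\det(I-\mathcal{M})&=\det(I-\Theta_1M^n\Theta_2M^n)\\
&=\det(I-YY^\tr),
\end{align*}
with $Y=\Theta_1^{1/2}\hat M^n\Theta_2^{1/2}$. The largest singular value of $Y$ is at least $\Lambda^n/(1+B)>1$, and the others are at most $B/(1+B)<1$. Consequently $\det(-\mathcal{J})<0$.

\textit{Step 4 (instability):} This determinant is continuous in the desired positions and the gains, and the gains range over a compact set. We can therefore make all desired positions distinct by a small perturbation that preserves Condition 1 and keeps $\det(-\mathcal{J})<0$ for every choice of gains. Then $\mathcal{J}$ has a positive real eigenvalue. The period map has Jacobian $I+T\mathcal{J}+O(T^2)$ at the origin. For small $T$ this matrix has an eigenvalue outside the unit circle, so the origin is unstable.
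\end{proof}

\begin{rmk}
With $\gamma=6$, $n=2$ and $B=1$, Theorem \ref{spread} gives 15 agents with equal gains that converge on each of two graphs but are destabilized by alternating between them. For fixed $\gamma$, the constant $K$ of these examples can be bounded independently of $n$. The gain ratio that they require is therefore bounded above and below by exponentials in $N$. The bases are far apart, because the explicit $K$ in Lemma \ref{dissip} is very conservative.
\end{rmk}

\section{Conclusions}

With a fixed leader and first follower that start apart, the distance and area controller tolerates arbitrary changes of neighbors within a hierarchy, provided that every triangle has index $\rho<1$ and every follower's gain has infinite integral. It also tolerates arbitrary changes of the hierarchy if the agents know their current ranks and grade their gains as in Corollary \ref{henneberg}. As a condition on individual triangles and their mirror images, $\rho<1$ is sharp, and an exponential gain ratio is unavoidable for some formations. The best base of this exponential remains open. Changes of the leader pair, minimally persistent graphs with cycles, and collision avoidance were not treated.

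\section{Appendix}

\subsection{Proof of Lemma \ref{compare}}\label{appA}

Suppose that $w\leq\delta$ on $[t_0,t_1)$ for some $\delta>0$. Put $\theta_m=(8nK)^{n+1-m}\delta$ for $1\leq m\leq n+1$, and
\begin{equation*}
\Phi(t)=\max_{X\subseteq C}\Bigl(\sum_{k\in X}y_k(t)-\sum_{m=1}^{|X|}\theta_m\Bigr).
\end{equation*}
The empty set is allowed, so $\Phi\geq0$. Taking singletons shows that $\Phi=0$ implies $y_k\leq\theta_1$ for all $k$. The function $\Phi$ is locally absolutely continuous, and at almost every time $\dot\Phi=\sum_{k\in X}\dot y_k$ for each maximizing set $X$.

When $\Phi>0$, a maximizing set $X$ has size $m\geq1$. Comparison with the sets that have one element fewer or one more gives $y_k\geq\theta_m$ for $k\in X$ and $y_j\leq\theta_{m+1}$ for $j\in C\setminus X$. Hence $X$ contains every $k$ with $y_k>\theta_2$, and $w_X\leq\theta_{m+1}\leq y_k/(8K)$ for $k\in X$. By (\ref{subset}),
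\begin{equation}
\dot\Phi\leq-\frac12\sum_{k:\,y_k>\theta_2}c_k\varphi(y_k) \label{Phi}
\end{equation}
almost everywhere on the set where $\Phi>0$. Thus $\Phi$ is nonincreasing on $[t_0,t_1)$.

For (a), take $t_0=0$ and any $\delta$ larger than the maximum in the statement. Then $\Phi(0)=0$, so $\Phi\equiv0$ and $y_k\leq\theta_1$. Let $\delta$ decrease to that maximum.

For (b), fix $\delta>0$ and choose $t_0$ so that $w\leq\delta$ afterwards. Suppose that $\Phi$ never vanishes on $[t_0,\infty)$. Then (\ref{Phi}) shows that $c_k$ is integrable over the set of times at which $y_k>\theta_2$. By (a) and (\ref{subset}) with $X=\{k\}$, $\dot y_k$ is at most a constant times $c_k$. So the derivative of $\max\{y_k-\theta_2,0\}$ is bounded above by an integrable function, and this nonnegative quantity has a limit. A positive limit would make $c_k$ integrable on $[0,\infty)$. Hence $\limsup y_k\leq\theta_2$ for every $k$.

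Since $n\theta_2<\theta_1$, we eventually have $\sum_{k\in C}y_k<\theta_1$. This forces $\Phi=0$, a contradiction. Thus $\Phi$ vanishes from some time on, and $\limsup y_k\leq(8nK)^n\delta$. As $\delta$ is arbitrary, $y_k\to0$.

\subsection{Proof of Lemma \ref{dissip}}\label{appB}

Drop the subscript $\tau$, and write $s=\|e_k\|$ and $\eta=\max\{\|e_i\|,\|e_j\|\}$.

First consider $g$. The Cauchy--Schwarz inequality gives $\frac12\eps(q^\tr e_k)^2\leq\rho\,e_k^\tr Qe_k$. By (\ref{square}), $e_k^\tr g(e_k)\geq(1-\rho)E$, where
\begin{equation*}
E=2\eps\left(s^2+\tfrac32q^\tr e_k\right)^2+e_k^\tr Qe_k.
\end{equation*}
We have $d_{ji}^2\min\{1,\gamma/2\}s^2\leq E$ and
\begin{equation*}
\eps s^4\leq2\eps\left(s^2+\tfrac32q^\tr e_k\right)^2+\tfrac92\eps(q^\tr e_k)^2\leq9E.
\end{equation*}
With the stated $\mu$, it follows that
\begin{equation}
e_k^\tr g(e_k)\geq\mu\varphi(s^2). \label{frozen}
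\end{equation}

Next compare $f$ with $g$. Replace the base errors by $\nu e_i$ and $\nu e_j$ for $0\leq\nu\leq1$, and let a prime denote $d/d\nu$. With $r=\ell+s+\eta$, and since $\|q\|,\|\bar b\|\leq\ell$,
\begin{gather*}
\|x\|\leq r,\quad\|b\|\leq2r,\quad\|x'\|\leq\eta,\quad\|b'\|\leq2\eta,\\
|\sigma|\leq2r^2,\qquad|\zeta|,\ |2\tilde S|\leq3r^2,\\
|\sigma'|,\ |\zeta'|,\ |2\tilde S'|\leq4r\eta.
\end{gather*}
By (\ref{f}), $\|f'\|\leq(12\eps+14+7\gamma)r^2\eta$. Integrating in $\nu$ and using $r^2\leq3(\ell^2+s^2+\eta^2)$, we obtain
\begin{equation}
\|f-g(e_k)\|\leq L\eta(\ell^2+s^2+\eta^2). \label{lip}
\end{equation}

Put $\theta=\mu/(4L)$, which is less than 1 because $\mu\leq1$. If $\eta\leq\theta s$, then
\begin{equation*}
Ls\eta(\ell^2+s^2+\eta^2)\leq2L\theta\varphi(s^2)=\tfrac12\mu\varphi(s^2).
\end{equation*}
If $\eta>\theta s$, the same quantity is at most $2L\theta^{-3}\varphi(\eta^2)=\frac12\mu K\varphi(\eta^2)$. In either case, (\ref{frozen}) and (\ref{lip}) give
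\begin{equation*}
2e_k^\tr f\geq\mu\left[\varphi(s^2)-K\varphi(\eta^2)\right].
\end{equation*}
Finally, $\varphi(\eta^2)\leq\varphi(y_i)+\varphi(y_j)$, which proves (\ref{key}).

\subsection{Proof of Corollary \ref{fixed}}\label{appC}

The apex $k$ is a component by itself, and only such components need a new argument. Let $w$ be as in Step 2 of the proof of Theorem \ref{main}, and keep the notation of Appendix \ref{appB}, so that $\eta^2\leq w$. The ratios
\begin{equation*}
\frac{W^0(e_k)}{\varphi(s^2)}\qquad\text{and}\qquad\frac{\|g(e_k)\|}{s(\ell^2+s^2)}
\end{equation*}
are bounded above and below by positive constants. For small $s$ this holds because $Q+4\eps qq^\tr$ is positive definite, and for large $s$ it follows from the leading terms. In between, it follows from compactness and the hypothesis on $g$.

Estimate (\ref{lip}) did not use Condition 1. It gives $\|f-g\|\leq\|g\|/2$ whenever $\eta/s$ is below a fixed positive constant. Hence there are $c_1,c_2>0$ such that
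\begin{equation*}
\dot W^0=-a_kg^\tr f\leq-\tfrac12a_k\|g\|^2\leq-c_1a_kW^0
\end{equation*}
whenever $W^0\geq c_2\varphi(w)$. For $t\geq t_0$, therefore, $W^0(t)$ is at most the larger of
\begin{equation*}
W^0(t_0)\exp\Bigl(-c_1\int_{t_0}^ta_k\Bigr)\quad\text{and}\quad c_2\sup_{[t_0,t]}\varphi(w).
\end{equation*}

For $c\geq1$, $\varphi(y)\leq c\varphi(y')$ implies $y\leq cy'$. Taking $t_0=0$ thus bounds $y_k$ by a constant times $\max\{y_k(0),\sup w\}$. If $w\to0$ and (\ref{infinite}) holds, taking $t_0$ large gives $y_k\to0$. If $w$ decays exponentially and (\ref{pe}) holds, taking $t_0=t/2$ gives exponential decay of $y_k$. These facts replace Steps 3 and 4 for this component. In Step 5, $\|e_k\|$ stays below a fixed multiple of the initial displacement, which only affects the choice of $t_0$.

\begin{thebibliography}{99}

\bibitem{krick} L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol. 82, no. 3, 2009.

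\bibitem{rigid} B. D. O. Anderson, C. Yu, B. Fidan, and J. M. Hendrickx, ``Rigid graph control architectures for autonomous formations,'' \emph{IEEE Control Syst. Mag.}, vol. 28, no. 6, pp. 48--63, 2008.

\bibitem{anderson} B. D. O. Anderson, Z. Sun, T. Sugie, S. Azuma, and K. Sakurama, ``Formation shape control with distance and area constraints,'' \emph{IFAC J. Syst. Control}, vol. 1, pp. 2--12, 2017.

\bibitem{sugie18} T. Sugie, B. D. O. Anderson, Z. Sun, and H. Dong, ``On a hierarchical control strategy for multi-agent formation without reflection,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp. 2023--2028.

\bibitem{liu} T. Liu, M. de Queiroz, P. Zhang, and M. Khaledyan, ``Directed formation control of $n$ planar agents with distance and area constraints,'' arXiv:1901.10564, 2019.

\bibitem{liuJ} T. Liu, M. de Queiroz, P. Zhang, and M. Khaledyan, ``Further results on the distance and area control of planar formations,'' \emph{Int. J. Control}, vol. 94, no. 3, pp. 767--783, 2021.

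\bibitem{cao} Y. Cao, Z. Sun, B. D. O. Anderson, and T. Sugie, ``Almost global convergence for distance- and area-constrained hierarchical formations without reflection,'' in \emph{Proc. IEEE Int. Conf. Control and Automation}, 2019, pp. 1534--1539.

\bibitem{sugie20} T. Sugie, F. Tong, B. D. O. Anderson, and Z. Sun, ``On global convergence of area-constrained formations of hierarchical multi-agent systems,'' arXiv:2009.03048, 2020.

\bibitem{liuS} T. Liu, V. Fern\'andez-Kim, and M. de Queiroz, ``Switching formation shape control with distance + area/angle feedback,'' \emph{Syst. Control Lett.}, vol. 135, 2020.

\bibitem{liuO} T. Liu and M. de Queiroz, ``An orthogonal basis approach to formation shape control (extended version),'' arXiv:2012.03064, 2020.

\bibitem{bipolar} F. Mehdifar, C. P. Bechlioulis, J. M. Hendrickx, and D. V. Dimarogonas, ``2-D directed formation control based on bipolar coordinates,'' arXiv:2108.00916, 2021.

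\bibitem{fathian17} K. Fathian, D. I. Rachinskii, T. H. Summers, M. W. Spong, and N. R. Gans, ``Distributed formation control under arbitrarily changing topology,'' in \emph{Proc. American Control Conf.}, 2017.

\bibitem{fathian21} K. Fathian, S. Safaoui, T. H. Summers, and N. R. Gans, ``Robust distributed planar formation control for higher-order holonomic and nonholonomic agents,'' arXiv:1807.11058, 2018.

\bibitem{han} T. Han et al., ``A barycentric coordinate based approach to formation control of multi-agent systems under directed and switching topologies,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.

\bibitem{liberzon} D. Liberzon, \emph{Switching in Systems and Control}. Boston: Birkh\"auser, 2003.

\bibitem{diw} S. Dashkovskiy, H. Ito, and F. Wirth, ``On a small gain theorem for ISS networks in dissipative Lyapunov form,'' \emph{Eur. J. Control}, vol. 17, no. 4, 2011.

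\end{thebibliography}

\end{document}
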